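# An arithmetic-geometric mean inequality for tail probabilities of sums of independent random vectors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $S$ be a sum of $n\ge2$ independent random vectors in $\mathbb R^d$, and let $T$ be the sum obtained after the laws of the summands are mixed by a doubly stochastic matrix. We prove that, for every convex Borel set $K$,
$$\sqrt{-\log P(T\notin K)}\le\sqrt{-\log P(S\notin K)}+22\sqrt{d\log n}.$$
The set is the same on both sides, and no moment, boundedness or symmetry condition is needed. For fixed $d$, the order $\sqrt{\log n}$ is optimal. When $n=d$, an error of order at least $\sqrt d$ is necessary. The inequality also holds for boundary crossings over Vapnik-Chervonenkis classes of dimension $d$. It follows that the exact worst-case tail under Bennett's or Bernstein's conditions is Schur-concave in the variances, up to the same error.

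**KEYWORDS** Arithmetic-geometric mean inequality; Bennett's inequality; doubly stochastic matrix; majorization; tail probability.

**MATHEMATICS SUBJECT CLASSIFICATION** 60E15; 60F10; 60G50

## 1. Introduction

Zheng (2017) sharpened the inequality of Bennett (1962) by applying the arithmetic-geometric mean inequality, and its refinement by Cartwright and Field (1978), to a product of bounds on moment generating functions. The resulting bound decreases as the variances of the summands become more dispersed. This raises a basic question: do differences among the summands make the tail itself lighter, or only the bound?

To state the question in general, let $n\ge2$ and let $X_1,\dots,X_n$ be independent with laws $\mu_1,\dots,\mu_n$. Given a doubly stochastic matrix $A=(a_{ji})$, let $Y_1,\dots,Y_n$ be independent with laws
$$\nu_j=\sum_{i=1}^n a_{ji}\mu_i. \tag{1}$$
The two families have the same average law, and the second is more homogeneous. For summands in $\mathbb R^d$, put $S=\sum_iX_i$ and $T=\sum_jY_j$. We recall the classical comparison between them.

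**Theorem 1 (Classical).** *For every $\theta\in\mathbb R^d$, $\ \mathrm E\,e^{\langle\theta,S\rangle}\le \mathrm E\,e^{\langle\theta,T\rangle}$.*

*Proof.* With $M_i=\mathrm E\,e^{\langle\theta,X_i\rangle}$, the weighted arithmetic-geometric mean inequality gives
$$\prod_j\sum_i a_{ji}M_i\ge\prod_j\prod_iM_i^{a_{ji}}=\prod_iM_i. \qquad\square$$

This step, already used by Hoeffding (1963), orders the two exponential bounds. It does not order the probabilities, because an exponential bound can be far from the truth. Even for identically distributed summands, and after a suitable truncation, the general estimate of Hahn and Klass (1997) determines the tail exponent only within a factor of two.

Several comparisons of the probabilities themselves are known. For Bernoulli summands, mixing increases the tails away from the mean (Hoeffding 1956; Gleser 1975). For complete averaging, $a_{ji}=1/n$, Montgomery-Smith and Pruss (2001), extending Pruss (1997), proved that in any Banach space
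$$P(\|S\|\ge t)\le c\,P(\|T\|\ge t/c) \tag{2}$$
with an absolute constant $c$. Kontorovich (2026) uses a related comparison with the average law to study divergences. The change from $t$ to $t/c$ loses the exponent: for a Gaussian tail, it divides the exponent by $c^2$. In another direction, Bentkus (2004) and Jebara (2018) give refined bounds for summands with prescribed variances and upper bounds.

Write $z(p)=\sqrt{\log(1/p)}$, with $z(0)=\infty$. This paper proves that
$$z\big(P(T\notin K)\big)\le z\big(P(S\notin K)\big)+22\sqrt{d\log n} \tag{3}$$
for all laws on $\mathbb R^d$, all doubly stochastic matrices and all convex Borel sets $K$. Thus the tail exponent of $S$ is asymptotically at least that of $T$ whenever the latter is large compared with $d\log n$. We know of no earlier result of this kind for general matrices and arbitrary laws, or for arbitrary laws and norms in dimension greater than one.

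We also show that the error term is needed. Already for bounded centered real summands, mixing can make the tail lighter by an amount of order $\sqrt{\log n}$ on the scale $z$.

## 2. The tail inequality

The proof rests on three lemmas about finitely supported measures. Put $[n]=\{1,\dots,n\}$. For a finite measure $\pi$ and a probability measure $r\ll\pi$, let $D(r\|\pi)=\sum_y r(y)\log(r(y)/\pi(y))$. For measures $\pi_j$ on $\mathbb R$, let
$$\tau\big((\pi_j)_{j\in V};t\big)=\Big(\bigotimes_{j\in V}\pi_j\Big)\Big\{y:\sum_{j\in V}y_j\ge t\Big\}.$$
An empty sum is zero, and an empty product measure has mass one.

The first lemma reverses the exponential bound when no atom is small. It uses Cramér's change of measure, tuned to the median.

**Lemma 2.** *Let $|V|\le n$ and $0<\delta\le1$. For $j\in V$, let $\pi_j$ be a finitely supported measure on $\mathbb R$ of mass at most one, all of whose atoms have mass at least $\delta$. If the means of probability measures $r_j\ll\pi_j$ add up to at least $t$, then*
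$$\tau\big((\pi_j)_{j\in V};t\big)\ge\frac{\delta}{64n^2}\exp\Big(-\sum_{j\in V}D(r_j\|\pi_j)\Big).$$

*Proof.* The case $V=\emptyset$ is trivial, so let $V=[s]$. For $\lambda\ge0$, put $Z(\lambda)=\prod_j\int e^{\lambda y}\,d\pi_j$. By Jensen's inequality,
$$e^{-\lambda t}Z(\lambda)\ge\exp\Big(-\sum_jD(r_j\|\pi_j)\Big). \tag{4}$$
Under $P_\lambda$, let $y_1,\dots,y_s$ be independent with laws proportional to $e^{\lambda y}\pi_j(dy)$, and put $W=\sum_jy_j$. If $P_0(W\ge t)\ge1/2$, then $\tau\ge Z(0)/2$ and we are done.

Otherwise, let $y_j^*$ be the largest atom of $\pi_j$. Since $\sum_jy_j^*\ge t$, we have $P_\lambda(W\ge t)\to1$ as $\lambda\to\infty$. Choose $\lambda>0$ with $P_\lambda(W\ge t)=1/2$, and put $u=\lambda^{-1}\log(8n/\delta)$. Then
$$P_\lambda(y_j<y_j^*-u)\le e^{-\lambda u}/\delta=1/(8n).$$
Take an independent copy $y'$ of $y$, and set $W_k=\sum_{j\le k}y_j'+\sum_{j>k}y_j$. With probability at least $1/4-1/8$, we have $W_0\ge t>W_s$ and $y_j'\ge y_j^*-u$ for all $j$. On this event no step of $(W_k)$ decreases it by more than $u$, so one of $W_0,\dots,W_{s-1}$ lies in $[t,t+u)$.

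Each $W_k$ has the law of $W$. Hence $P_\lambda(t\le W<t+u)\ge1/(8n)$, and
$$\tau\ge \frac{Z(\lambda)e^{-\lambda(t+u)}}{8n}=\frac{\delta}{64n^2}\,e^{-\lambda t}Z(\lambda).$$
Equation (4) completes the proof. □

The second lemma performs the mixing when the columns in an exceptional set $J$ must each be used exactly once. Rounding along an edge of a matroid polytope, as is done below, is a known device in combinatorial optimization; see Ravi and Goemans (1996).

**Lemma 3.** *Let $A$ be doubly stochastic, let $J\subseteq[n]$ have $k$ elements, and let $0<\delta\le1$. For $i\notin J$, let $\rho_i$ be a finitely supported measure on $\mathbb R$ of mass at most one. Suppose that all atoms of the measures $\pi_j=\sum_{i\notin J}a_{ji}\rho_i$ have mass at least $\delta$. Then, for every $t$, there is an injection $\varphi:J\to[n]$ with $a_{\varphi(i)i}>0$ for all $i\in J$ such that*
$$\tau\big((\pi_j)_{j\notin\varphi(J)};t\big)\ge\frac{\delta^2e^{-k}}{64n^2}\,\tau\big((\rho_i)_{i\notin J};t\big).$$

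*Proof.* By Birkhoff's theorem, $A$ is a convex combination of permutation matrices, so injections with $a_{\varphi(i)i}>0$ exist. We may therefore assume that $w=\tau((\rho_i)_{i\notin J};t)>0$.

Restrict $\bigotimes_{i\notin J}\rho_i$ to the set where the sum is at least $t$, and normalize it to a probability measure $R$ with marginals $R_i$. The means of the $R_i$ add up to at least $t$, and
$$\sum_{i\notin J}D(R_i\|\rho_i)\le D\Big(R\,\Big\|\bigotimes_{i\notin J}\rho_i\Big)=\log(1/w).$$

Put $b_j=\sum_{i\notin J}a_{ji}$. When $b_j>0$, let $r_j=b_j^{-1}\sum_{i\notin J}a_{ji}R_i$, let $m_j$ be its mean, and let $\kappa_j=D(r_j\|\pi_j)$. When $b_j=0$, put $m_j=\kappa_j=0$. Then $0\le\kappa_j\le\log(1/\delta)$. The joint convexity of $D$ gives
$$b_j\kappa_j\le\sum_{i\notin J}a_{ji}D(R_i\|\rho_i)+b_j\log(1/b_j).$$
Since $b\log(1/b)\le1-b$ and $\sum_j(1-b_j)=k$, we obtain
$$\sum_jb_j\kappa_j\le\log(1/w)+k,\qquad\sum_jb_jm_j\ge t. \tag{5}$$

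Call $V\subseteq\{j:b_j>0\}$ *admissible* if $V=[n]\setminus\varphi(J)$ for an injection $\varphi$ with $a_{\varphi(i)i}>0$ for all $i\in J$. Let $\mathcal P$ be the convex hull of the indicator vectors of the admissible sets. Birkhoff's theorem shows that $(b_j)\in\mathcal P$.

We claim that the endpoints $1_V,1_{V'}$ of an edge of $\mathcal P$ satisfy $|V\setminus V'|=1$. View the corresponding injections as matchings between columns and rows. Both cover $J$, so their symmetric difference consists of alternating cycles and alternating paths, and each path joins a row of $V\setminus V'$ to a row of $V'\setminus V$. Exchanging the two matchings along one path gives admissible sets $V_1,V_1'$ with
$$1_{V_1}+1_{V_1'}=1_V+1_{V'}.$$
If there were two or more paths, $1_{V_1}$ would be a third vertex of the edge. This proves the claim.

Now minimize $\sum_j\kappa_jv_j$ over the polytope $\{v\in\mathcal P:\sum_jm_jv_j\ge t\}$. By Equation (5), the minimum is at most $\log(1/w)+k$. It is attained at an extreme point, which is a vertex of $\mathcal P$ or lies on an edge of $\mathcal P$. That vertex, or one endpoint of that edge, gives an admissible $V$ with $\sum_{j\in V}m_j\ge t$. By the claim,
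$$\sum_{j\in V}\kappa_j\le\log(1/w)+k+\log(1/\delta).$$
Lemma 2, applied to $V$, gives the result. □

The third lemma replaces a union of half-spaces by a single one, without moving any threshold. We state it for more general families of functions.

Let $\mathcal F$ be a family of real functions on a set $\mathcal X$, and let $d\ge1$ be an integer. We say that $\mathcal F$ has *sign dimension at most $d$* if, for any $h\ge1$ functionals of the form
$$f\mapsto\gamma_1f(x_1)+\dots+\gamma_4f(x_4),$$
the vector of their signs, in $\{-,0,+\}^h$, takes at most $(4h+1)^d$ values as $f$ ranges over $\mathcal F$. There are two main examples.

* Any subset of a $d$-dimensional linear space of functions has this property, since $h$ hyperplanes in $\mathbb R^d$ determine at most $\sum_{i\le d}2^i\binom hi\le(2h+1)^d$ sign vectors.
* So do the indicators of a class of sets of Vapnik-Chervonenkis dimension at most $d$, since such a class has at most $(4h+1)^d$ traces on $4h$ points (Sauer 1972).

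**Lemma 4.** *Let $\mathcal F$ have sign dimension at most $d$, and let $t_f$, $f\in\mathcal F$, be real numbers. Given points $x_{is}\in\mathcal X$ for $i\in[n]$ and $s\in[m]$, write $f[c]=\sum_if(x_{ic_i})$ for $c\in[m]^n$. Suppose that a fraction $Q>0$ of the vectors $c$ satisfy $f[c]\ge t_f$ for some $f\in\mathcal F$. Then there is a single $f\in\mathcal F$ for which $f[c]\ge t_f$ holds for a fraction at least $Q/\Gamma$ of the vectors $c$, where*
$$\Gamma=2nm\,(7n^3m^4)^d.$$

*Proof.* For each $c$ counted by $Q$, choose $f_c$ with $f_c[c]\ge t_{f_c}$. Let $\mathcal D$ be the set of functionals $f\mapsto f(x_{is})-f(x_{is'})$. It is closed under negation and has at most $nm^2$ elements. Consider the functionals
$$nu-lv,\qquad u,v\in\mathcal D,\quad l\in\{-n,\dots,n\}.$$
Their number $h$ is at most $(n+1)n^2m^4$, so $4h+1\le7n^3m^4$. Hence there is a set $\mathcal C$ of at least $Qm^n(7n^3m^4)^{-d}$ vectors $c$ whose functions $f_c$ all give these functionals the same signs.

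For $c,c'\in\mathcal C$, say that $c$ *repairs* $c'$ if some $c''$, differing from $c'$ in at most one coordinate, satisfies $f_c[c'']\ge f_c[c]$. We show that in every pair at least one member repairs the other.

Put $u_i(f)=f(x_{ic_i'})-f(x_{ic_i})$, so that $f[c']-f[c]=\sum_iu_i(f)$. Choose $i_0$ to maximize $|u_i(f_c)|$. If the maximum is zero, then $c$ repairs $c'$. Otherwise choose $v=\pm u_{i_0}$ with $v(f_c)>0$. Then $v(f_{c'})>0$ as well. Define
$$\xi_i=\frac{u_i(f_c)}{v(f_c)},\qquad\eta_i=\frac{u_i(f_{c'})}{v(f_{c'})}.$$
We have $|\xi_i|\le1$, and $\xi_i-l/n$ has the same sign as $\eta_i-l/n$ for every integer $|l|\le n$. Therefore $|\xi_i-\eta_i|\le1/n$. The sums $\xi=\sum_{i\ne i_0}\xi_i$ and $\eta=\sum_{i\ne i_0}\eta_i$ thus satisfy $|\xi-\eta|<1$.

* Suppose that $v=-u_{i_0}$. If $\xi\ge0$, replacing $c'_{i_0}$ by $c_{i_0}$ shows that $c$ repairs $c'$. If $\xi<0$, then $\eta-1<0$, so $f_{c'}[c]>f_{c'}[c']$ and $c'$ repairs $c$.
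* Suppose that $v=u_{i_0}$. If $\eta\le0$, replacing $c_{i_0}$ by $c'_{i_0}$ shows that $c'$ repairs $c$. If $\eta>0$, then $\xi+1>0$, so $f_c[c']>f_c[c]$ and $c$ repairs $c'$.

It follows that some $c$ repairs at least half of $\mathcal C$. Each $c''$ differs in at most one coordinate from at most $nm$ vectors. Hence at least $|\mathcal C|/(2nm)$ vectors $c''$ satisfy $f_c[c'']\ge t_{f_c}$. □

We can now prove the main result. The reduction to finite sets is a form of the auxiliary sample argument of Vapnik and Chervonenkis (1971). The separate treatment of a few large values is in the spirit of Fuk and Nagaev (1971).

**Theorem 5.** *Let $n\ge2$, let $X=(X_1,\dots,X_n)$ have independent coordinates with values in a measurable space $\mathcal X$, and let $Y=(Y_1,\dots,Y_n)$ have independent coordinates with the laws in Equation (1), where $A$ is doubly stochastic. Let $\mathcal F$ have sign dimension at most $d$, let $t_f$ be real numbers, and suppose that*
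$$\mathcal E=\Big\{x\in\mathcal X^n:\ \sum_if(x_i)\ge t_f\ \text{ for some }f\in\mathcal F\Big\}$$
*is measurable. Then*
$$z\big(P(Y\in\mathcal E)\big)\le z\big(P(X\in\mathcal E)\big)+22\sqrt{d\log n}.$$

*Proof.* Put $p=P(Y\in\mathcal E)$ and $q=P(X\in\mathcal E)=e^{-L}$. We may assume that $q>0$.

*Step 1: removing small entries.* By the theorems of Birkhoff and Carathéodory, $A$ is a convex combination of at most $n^2$ permutation matrices. Delete those with weight below $\alpha=1/(2n^3)$ and renormalize. This gives a doubly stochastic matrix $A'$ whose nonzero entries are at least $\alpha$, with $a'_{ji}\le a_{ji}/(1-\frac1{2n})$. The probability $p'$ corresponding to $A'$ satisfies
$$p'\le\Big(1-\frac1{2n}\Big)^{-n}p\le2p. \tag{6}$$

*Step 2: an auxiliary sample.* Let $G\ge n^2$ be an integer, to be chosen in Step 5, and put
$$m=n^2G,\qquad g=\log G,\qquad k_0=\lceil2L/g\rceil+30d.$$
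Since $2nm\le G^3$ and $7n^3m^4\le G^{11}$, the constant in Lemma 4 satisfies
$$\Gamma\le G^{14d},\qquad G^{-k_0/2}\le qG^{-15d}\le q/(4\Gamma). \tag{7}$$

Let $\mathbf X=(X_{is})_{i\in[n],s\in[m]}$ have independent entries, with $X_{is}$ of law $\mu_i$. Let $Q$ be the fraction of vectors $c\in[m]^n$ for which $(X_{ic_i})_i\in\mathcal E$. Then $\mathrm E\,Q=q$.

Independently of $\mathbf X$, draw independent pairs $(I_j,C_j)$, $j\in[n]$, with $P(I_j=i,C_j=s)=a'_{ji}/m$. Let $Q^*$ be the conditional probability, given $\mathbf X$, that the pairs are distinct and $(X_{I_jC_j})_j\in\mathcal E$. Given distinct pairs, the selected entries are independent with laws $\mu_{I_j}$. Hence
$$\mathrm E\,Q^*\le p'. \tag{8}$$
In Steps 3 and 4 we fix a value of $\mathbf X$ with $Q\ge q/2$ and bound $Q^*$ from below.

*Step 3: fixing the large values.* Take $f$ from Lemma 4, and put $y_{is}=f(X_{is})$. Relabel the entries for each $i$ so that $y_{i1}\ge\dots\ge y_{im}$. This changes neither $Q$ nor $Q^*$. Split $[m]$ into $G$ consecutive blocks of length $n^2$, and let
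$$J(c)=\{i:c_i\text{ lies in the first block}\}.$$
By Equation (7), the fraction of vectors $c$ with $|J(c)|\ge k_0$ is at most
$$(n/G)^{k_0}\le G^{-k_0/2}\le Q/(2\Gamma).$$
There are at most $\sum_{k<k_0}n^{3k}\le n^{3k_0}$ choices of a set $J$ with $|J|<k_0$ together with positions $s_i\in[n^2]$, $i\in J$. For one such choice, with $k=|J|$, the conditions
$$J(c)=J,\qquad c_i=s_i\ \ (i\in J),\qquad f[c]\ge t_f$$
therefore hold for a fraction at least $Q/(2\Gamma n^{3k_0})$ of the vectors $c$.

Put $t=t_f-\sum_{i\in J}y_{is_i}$. For $i\notin J$, let $\rho_i$ give mass $1/G$ to each of the block minima $y_{i,bn^2}$, $1\le b\le G-1$, counted with multiplicity. Every value in block $b+1$ is at most the minimum of block $b$. Consequently,
$$m^{-k}\,\tau\big((\rho_i)_{i\notin J};t\big)\ge\frac{Q}{2\Gamma n^{3k_0}}. \tag{9}$$

*Step 4: mixing.* Apply Lemma 3 to $A'$, $J$, the $\rho_i$ and $t$, with $\delta=\alpha/G$. Let $\varphi$ and $\pi_j$ be as in that lemma. Consider three requirements on the pairs.

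1. For each $i\in J$, the pair numbered $\varphi(i)$ equals $(i,s_i)$. This has probability at least $(\alpha/m)^k$.
2. Every other pair has $I_j\notin J$ and $C_j$ in one of the first $G-1$ blocks, and the corresponding block minima add up to at least $t$. This is independent of the first requirement and has probability $\tau((\pi_j)_{j\notin\varphi(J)};t)$.
3. All pairs are distinct. Given the first two requirements, the indices $I_j$ and the chosen blocks, this has probability at least $1-\binom n2/n^2\ge1/2$.

Together these requirements imply $\sum_jf(X_{I_jC_j})\ge t_f$, so they imply the event defining $Q^*$. Lemma 3 and Equation (9) now give
$$Q^*\ge\frac{\alpha^k}{2}\cdot\frac{\delta^2e^{-k}}{64n^2}\cdot\frac{Q}{2\Gamma n^{3k_0}}\ge\frac{Q}{1024\,n^8G^2\,\Gamma\,(2en^6)^{k_0}}. \tag{10}$$

*Step 5: choosing $G$.* We have $\mathrm E[Q;\,Q\ge q/2]\ge q/2$. Equations (6), (7), (8) and (10), together with $G\ge n^2\ge4$, yield
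$$q/p\le4096\,n^8G^2\,\Gamma\,(2en^6)^{k_0}\le G^{26d}n^{9k_0}.$$
Write $\ell=\log n$. Since $k_0\le2L/g+31d$,
$$\log(q/p)\le26dg+18L\ell/g+279d\ell.$$
Take $G=n^2\lceil e^x\rceil$ with $x=\sqrt{L\ell/d}$. Then $x\le g\le x+3\ell$, and so
$$\log(1/p)\le L+44\sqrt{dL\ell}+357d\ell\le\big(\sqrt L+22\sqrt{d\ell}\,\big)^2. \qquad\square$$

**Theorem 6.** *For $n\ge2$ independent summands with arbitrary laws on $\mathbb R^d$, any doubly stochastic matrix $A$ and any convex Borel set $K$, Equation (3) holds.*

*Proof.* We may assume that $K$ is neither empty nor all of $\mathbb R^d$. If $K$ is open, the separation theorem shows that its complement is the union of the half-spaces $\{\langle\theta,\cdot\rangle\ge t_\theta\}$, taken over all $\theta\ne0$ with $t_\theta=\sup_K\langle\theta,\cdot\rangle<\infty$. Theorem 5 applies to these linear functions.

A compact convex set is a decreasing intersection of open convex sets, so Equation (3) extends to it by continuity. Finally, by inner regularity, any convex Borel set contains an increasing sequence of compact sets that exhausts it up to a null set for both $S$ and $T$. Their convex hulls are compact and lie in $K$, and we pass to the limit again. □

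## 3. Further consequences

We first obtain a counterpart of Equation (2) in which the threshold does not change.

**Corollary 7.** *In the setting of Theorem 6, for any norm on $\mathbb R^d$, any $t$ and any $0<\varepsilon<1$,*
$$P(\|S\|\ge t)\le n^{484d/\varepsilon}\,P(\|T\|\ge t)^{1-\varepsilon}. \tag{11}$$
*In particular, along any sequence of laws, matrices, norms and thresholds with $d\log n=o(-\log P(\|T\|\ge t))$, we have $P(\|S\|\ge t)\le P(\|T\|\ge t)^{1-o(1)}$.*

*Proof.* Square Equation (3) for $K=\{\|x\|<t\}$, and use $(a+b)^2\le a^2/(1-\varepsilon)+b^2/\varepsilon$. For the second statement, let $\varepsilon\to0$ sufficiently slowly. □

Next we return to differences among the variances. Let $\mathcal M$ be a convex set of centered laws on $\mathbb R$ with finite variance. For $w=(w_1,\dots,w_n)$, the best possible tail bound under this information is
$$B(w,t)=\sup\big\{P(S\ge t):\ \mu_i\in\mathcal M,\ \mathrm E X_i^2=w_i\ \text{ for all }i\big\},$$
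where $\sup\emptyset=0$.

**Corollary 8.** *If $w'$ is majorized by $w$, then for every $t$,*
$$z\big(B(w',t)\big)\le z\big(B(w,t)\big)+22\sqrt{\log n}.$$

*Proof.* By the Hardy-Littlewood-Pólya theorem, $w'=Aw$ for a doubly stochastic $A$. If the $\mu_i$ lie in $\mathcal M$ and have variances $w_i$, then the $\nu_j$ lie in $\mathcal M$ and have variances $w_j'$. Apply Theorem 6 with $K=(-\infty,t)$ and take the supremum. □

Bennett's condition $|X|\le M$ defines such a class. So does Bernstein's condition
$$|\mathrm EX^k|\le\tfrac12k!\,\epsilon^{k-2}\,\mathrm EX^2\quad(k\ge2),$$
and so does any bound on absolute moments or on tails.

Zheng (2017) proposed studying the effect of unequal variances under Bernstein's condition. Corollary 8 gives no closed form, but it determines the direction of this effect on the optimal bound, up to the stated error, for all these classes at once.

Bennett's own relaxation, $1+x\le e^x$, amounts to replacing each summand by a compound Poisson variable. It has a similar counterpart for tails.

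**Corollary 9.** *In the setting of Theorem 6, let $\Pi=\sum_{i\le n}\sum_{s\le N_i}X_{is}$, where all variables are independent, $X_{is}$ has law $\mu_i$, and each $N_i$ is Poisson with mean one. Then*
$$z\big(P(\Pi\notin K)\big)\le z\big(P(S\notin K)\big)+33\sqrt{d\log n}.$$

*Proof.* Group each $X_i$ with $n-1$ summands equal to zero, and average the laws within each group. The resulting sum $T$ of $n^2$ terms has the form of $\Pi$, with counts that are binomial with parameters $n$ and $1/n$. Such a count equals $k$ with probability at most
$$\frac{(1-1/n)^{n-1}}{k!}\le\frac1{1-1/n}\cdot\frac{e^{-1}}{k!}.$$
Hence $P(T\notin K)\le4P(\Pi\notin K)$. Apply Theorem 6 to the $n^2$ terms, and note that $22\sqrt{2d\log n}+\sqrt{\log4}\le33\sqrt{d\log n}$. □

## 4. Comparisons

We now compare Equation (3) with explicit examples. The first shows that the order $\sqrt{\log n}$ is necessary in Bennett's setting, both near the center and far in the tail.

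**Theorem 10.** *For all sufficiently large $n$ and every integer $0\le k\le\sqrt n$, there are independent bounded centered real variables $X_1,\dots,X_n$, a doubly stochastic matrix $A$ and a number $t$ such that $-\log P(S\ge t)$ is within $1$ of $\frac16k(k+1)\log n$, and*
$$z\big(P(T\ge t)\big)\ge z\big(P(S\ge t)\big)+\tfrac14\sqrt{\log n}.$$

*Proof.* We first construct an example that is not centered. Put $\varepsilon=n^{-1/3}$. Let $v_1<\dots<v_{n-k}$ be equally spaced from $-1/2$ to $0$, and let $v_{n-k+r}=r$ for $1\le r\le k$. Put $t=\sum_iv_i$ and $H=2n(k+1)$.

Let $X_i$ equal $v_i$ with probability $\varepsilon^{\max(v_i,0)}$, and $-H$ otherwise. A sum of $n$ such values that includes $-H$ is less than $t$. Thus
$$q=P(S\ge t)=\varepsilon^{k(k+1)/2}.$$

Mix cyclically, taking $\nu_j=(1-\varepsilon)\mu_j+\varepsilon\mu_{j-1}$ with $\mu_0=\mu_n$. Say that $j$ *moves* when $Y_j$ is drawn from $\mu_{j-1}$. If the index $1$ does not move, then $T\ge t$ requires that no index move. This case contributes $(1-\varepsilon)^nq$ to $p=P(T\ge t)$.

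If the index $1$ moves and exactly $r$ of the last $k$ indices move, the conditional probability of avoiding the value $-H$ is $q\varepsilon^{k-r}$. Therefore, for large $n$ and uniformly in $k\le\sqrt n$,
$$\frac pq\le e^{-n\varepsilon}+\varepsilon\sum_{r=0}^k\binom kr\varepsilon^r\varepsilon^{k-r}\le(2\varepsilon)^{k+1}\le n^{-(k+1)/4}.$$
With $\ell=\log n$, we have $z(q)\le(k+\frac12)\sqrt{\ell/6}$. Hence
$$\Big(z(q)+\tfrac14\sqrt\ell\Big)^2-z(q)^2\le\Big(\frac{k+1/2}{2\sqrt6}+\frac1{16}\Big)\ell<\frac{(k+1)\ell}4\le z(p)^2-z(q)^2.$$

To center the example, add $H+1$ to every variable and $n(H+1)$ to $t$, so that all values are at least one. Then multiply each law by $1-\beta$, and place mass $\beta$ at the negative point that makes its mean zero. For small $\beta$, these points are so negative that any sum containing one falls below the threshold. Both $p$ and $q$ are then multiplied by $(1-\beta)^n$, and the conclusions hold once $\beta$ is small enough. □

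The second example shows that the dimension must appear, even for complete averaging.

**Theorem 11.** *For all sufficiently large $n=d$, there are independent bounded symmetric random vectors in $\mathbb R^d$ and an open ball $K$ of a norm such that, with $a_{ji}=1/n$,*
$$z\big(P(S\notin K)\big)=0,\qquad z\big(P(T\notin K)\big)\ge\sqrt{d/5}.$$

*Proof.* Let $X_i$ be uniform on $\{\pm e_i\}$, and let $K=\{\|x\|_1<n\}$. Then $S\notin K$ surely. The $Y_j$ are uniform on the $2n$ vectors $\pm e_i$, and $T\notin K$ exactly when no two of them are opposite.

The number of such sequences is $n!$ times the coefficient of $x^n$ in $(2e^x-1)^n$, so it is at most $n!(2e-1)^n$. Thus, for large $n$,
$$P(T\notin K)\le\frac{n!\,(2e-1)^n}{(2n)^n}\le e\sqrt n\Big(1-\frac1{2e}\Big)^n\le e^{-n/5}. \qquad\square$$

Theorem 11 also explains the difference between Equations (2) and (11). An inequality with dimension-free constants must lower the threshold. In $\mathbb R^d$, by contrast, the threshold can be kept, and so can the exponent when it is much larger than $d\log n$.

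There is one further comparison at an unchanged set. Conditioning the mixture labels to form a permutation gives $P(T\notin K)\ge\operatorname{per}(A)\,P(S\notin K)$, and $\operatorname{per}(A)\ge e^{-n}$ by the theorem of Egorychev (1981) and Falikman (1981). This preserves the exponent only when it is much larger than $n$. For fixed $d$, Equation (3) preserves it as soon as it is much larger than $\log n$, which includes the usual large deviation range.

## 5. Conclusion and future work

The arithmetic-geometric mean step behind the refinements of Bennett's inequality remains valid for the tail probabilities themselves, with an error of at most $22\sqrt{d\log n}$ on the scale $z$. This holds for arbitrary laws, for every doubly stochastic mixing, and for the complement of every convex Borel set in $\mathbb R^d$. In each fixed dimension, the error has the best possible order.

The joint dependence on $n$ and $d$ is not settled. For large $n$ and $d\le n$, Theorems 10 and 11, with zero coordinates or summands added, give a lower bound of order $\sqrt{d+\log n}$, while our upper bound has order $\sqrt{d\log n}$. Closing this gap is a natural next problem. Another is to decide whether the dimension can be removed when $K$ is a Euclidean ball.

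## References

Bennett, G. 1962. Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association* 57:33–45.

Bentkus, V. 2004. On Hoeffding's inequalities. *Annals of Probability* 32:1650–73.

Cartwright, D. I., and M. J. Field. 1978. A refinement of the arithmetic mean-geometric mean inequality. *Proceedings of the American Mathematical Society* 71:36–38.

Egorychev, G. P. 1981. The solution of van der Waerden's problem for permanents. *Advances in Mathematics* 42:299–305.

Falikman, D. I. 1981. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes* 29:475–79.

Fuk, D. Kh., and S. V. Nagaev. 1971. Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications* 16:643–60.

Gleser, L. J. 1975. On the distribution of the number of successes in independent trials. *Annals of Probability* 3:182–88.

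Hahn, M. G., and M. J. Klass. 1997. Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound. *Annals of Probability* 25:1451–70.

Hoeffding, W. 1956. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 27:713–21.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30.

Jebara, T. 2018. A refinement of Bennett's inequality with applications to portfolio optimization. arXiv:1804.05454.

Kontorovich, A. 2026. A local-to-global principle for $f$-divergence homogenization. arXiv:2610.31164.

Montgomery-Smith, S. J., and A. R. Pruss. 2001. A comparison inequality for sums of independent random variables. *Journal of Mathematical Analysis and Applications* 254:35–42.

Pruss, A. R. 1997. Comparisons between tail probabilities of sums of independent symmetric random variables. *Annales de l'Institut Henri Poincaré Probabilités et Statistiques* 33:651–71.

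Ravi, R., and M. X. Goemans. 1996. The constrained minimum spanning tree problem. In *Algorithm Theory, SWAT '96*, Lecture Notes in Computer Science 1097, 66–75. Berlin: Springer.

Sauer, N. 1972. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13:145–47.

Vapnik, V. N., and A. Ya. Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16:264–80.

Zheng, S. 2017. An improved Bennett's inequality. *Communications in Statistics—Theory and Methods*. doi:10.1080/03610926.2017.1367818.
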